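# Linear convergence without strong convexity for an explicit inertial algorithm in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the starting point. We study the explicit inertial algorithm

$$y_k=u_k+\theta_k(u_k-u_{k-1}),\qquad u_{k+1}=y_k-\lambda_k\nabla\varphi(y_k).$$

We construct a sequence $(\theta_k)$ depending only on $n$, and a feedback choice of $\lambda_k\in[0,1/L]$, for which $u_{2k}$ converges to a minimizer and $\varphi(u_{2k})-\min\varphi\le 4LR^2e^{-p_nk}$. No growth condition is assumed. The rule uses $L$, $R$ and exact arithmetic. The coefficients $\theta_k$ are unbounded and of both signs, and $p_n>0$ is exponentially small in $n$. For constant $\theta_k\in(0,1)$, no deterministic rule with uniformly bounded iterates has such a guarantee, even in the plane. We also prove that Polyak's heavy ball method can minimize any solvable differentiable convex problem exactly in at most $n$ steps, using problem-dependent coefficients and momentum of either sign.

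## 1. Introduction

Let $\varphi$ be convex and differentiable, with $S=\operatorname{Argmin}\varphi\ne\emptyset$. Following the work of Álvarez [2] on the heavy ball and of Attouch, Chbani and Riahi [3] on time scaling, the paper [1] considers

$$\ddot u(t)+\alpha\dot u(t)+\beta(t)\nabla\varphi(u(t))=0. \tag{1}$$

It obtains the rate $O(1/\beta(t))$ when $\dot\beta\le\alpha\beta$. An exponential $\beta$ therefore gives linear convergence without strong convexity. The same conclusion is reached there for

$$y_k=u_k+\tfrac1{1+\alpha}(u_k-u_{k-1}),\qquad u_{k+1}=\operatorname{prox}_{\lambda_k\varphi}(y_k), \tag{2}$$

with geometrically increasing $\lambda_k$.

These rates have a hidden cost. With exponential scaling, (1) is Nesterov's equation in another time variable [4]. Each step of (2) is a minimization problem that approaches the original one as $\lambda_k$ grows. We ask whether linear convergence survives when the proximal step is replaced by a single gradient step:

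$$y_k=u_k+\theta_k(u_k-u_{k-1}),\qquad u_{k+1}=y_k-\lambda_k\nabla\varphi(y_k),\qquad u_{-1}=u_0. \tag{IG}$$

The known results fall into three groups.

(i) Rates independent of the dimension are polynomial. For (IG), the order $1/k^2$ is optimal [5]. For gradient descent with predetermined steps, the silver rate [6] is sharp [7], and adaptive steps improve its exponent [8].

(ii) Under fourth-order growth, gradient descent with adaptive steps has local complexity $O(\log^2(1/\varepsilon))$ near an isolated minimizer [9]. See also [10].

(iii) In fixed dimension, cutting-plane methods converge linearly [11, 12, 13]. They are free to evaluate the gradient at any point. Algorithm (IG) can only evaluate it on the line through its last two iterates.

We prescribe $(\theta_k)$ in advance and choose only the time scaling $\lambda_k$ by feedback. A *rule* selects $\lambda_k$ deterministically from the values and gradients of $\varphi$ at $y_0,\dots,y_k$. It makes no other evaluation of $\varphi$. Its memory and arithmetic are unrestricted.

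Our main result, Theorem 2.3, concerns functions on $\mathbb R^n$ with an $L$-Lipschitz gradient and $\operatorname{dist}(u_0,S)\le R$. It gives a sequence $(\theta_k)$ and a rule for which the iterates are bounded and

$$\varphi(u_{2k})-\min\varphi\le 4LR^2\,2^{-k/(36n3^n)}.$$

The coefficients $\theta_k$ are unbounded and of both signs. With $|\theta_k|\le2$ we still obtain $O(e^{-c_n\sqrt k})$.

Theorem 4.2 shows that the constant coefficient of (2) cannot be kept. For constant $\theta\in(0,1)$, every rule whose iterates stay uniformly bounded has worst-case error at least $\exp(-200N^{2/3}\ln N)$ after $N$ steps, for large $N$, already in $\mathbb R^2$.

Theorem 3.2 concerns the other explicit form of (2), in which the gradient is evaluated at $u_k$. Suitable problem-dependent coefficients reach a minimizer in at most $n$ steps, from every starting point. Thus the finite termination of conjugate gradients on quadratics [14] extends, as an existence statement, to all solvable differentiable convex problems.

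These results describe what two-term recurrences can achieve. We do not propose a practical solver: our rule computes centers of gravity and relies on very precise cancellations.

## 2. Rate of convergence of the values

In this section we assume

$$\varphi:\mathbb R^n\to\mathbb R\text{ is convex},\qquad \nabla\varphi\text{ is }L\text{-Lipschitz},\qquad \operatorname{dist}(u_0,S)\le R. \tag{H}$$

Replacing $\varphi$ by $\varphi(u_0+R\,\cdot)/(LR^2)$, we take $L=R=1$ in the proofs. This leaves the coefficients $\theta_k$ unchanged.

Fix $x$ with $\operatorname{dist}(x,S)\le2$, so that $\|\nabla\varphi(x+w)\|\le2+\|w\|$ for all $w$. Suppose that $u_{2k}=x$ and $u_{2k-1}=x+w$. The *double step*

$$(\theta_{2k},\lambda_{2k})=(-a,b),\qquad(\theta_{2k+1},\lambda_{2k+1})=(-1,0)$$

gives $u_{2k+2}=x$ and replaces $w$ by $aw-b\nabla\varphi(x+aw)$. We call $w$ the *register*. Two operations can therefore be applied to it:

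- a *scaling* $w\mapsto aw$;
- a *gradient move* $w\mapsto w-b\nabla\varphi(x+w)$.

A gradient move, together with the scalings immediately before it, takes one double step. A *pattern* is a finite list of these operations in which the scaling factors are fixed and the step sizes $b$ are left open.

Let $A\ge1$. A family $q_1,\dots,q_m$ is *admissible* if, with $g_j=\nabla\varphi(x+q_j)$,

$$\|q_j\|\le3,\qquad q_j=\sum_{i<j}\mu_{ji}g_i,\qquad|\mu_{ji}|\le A.$$

In particular $q_1=0$.

The first proposition adds a prescribed combination of the $g_j$ to the register without losing its content. We shrink the register, translate it to $q_m$, collect a small multiple of the gradient, undo the translation and enlarge the result. Undoing an auxiliary computation in order to reuse a register is an idea from reversible computing [15, 16].

**Proposition 2.1.** *Let $m\ge0$, $A\ge1$ and $0<\eta\le1$. There is a pattern with $3^m-1$ gradient moves, depending only on $(m,A,\eta)$, with the following property. Given an admissible family and $\mu\in[-2A,2A]^m$, one can compute step sizes in $[0,1]$ from $(\mu_{ji})$ and $\mu$ such that, for every input $\|w\|\le4$:*

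*(i) the output is within $\eta$ of $w+\sum_j\mu_jg_j$;*

*(ii) immediately before and after each gradient move, the register is within $\eta$ of one of the $q_j$.*

**Proof.** For $m=0$, take the empty pattern. For $m\ge1$, set

$$\varepsilon=\frac{\eta}{40A^2},\qquad \mu^\pm=\max(\pm\mu_m,0),\qquad v'=\sum_{j<m}\mu_jg_j.$$

The vectors $q_m$, $2q_m$ and $-q_m-\varepsilon v'$ are combinations of $g_1,\dots,g_{m-1}$ with coefficients in $[-2A,2A]$. We add them using three copies of the pattern for $(m-1,A,\varepsilon^2)$, as follows:

$$\begin{aligned}
w_1&=\varepsilon w+q_m+e_1 &&\text{(scale by $\varepsilon$, add $q_m$)},\\
w_2&=w_1-\varepsilon\mu^-\nabla\varphi(x+w_1)&&\text{(gradient move)},\\
w_3&=-w_2+2q_m+e_2&&\text{(scale by $-1$, add $2q_m$)},\\
w_4&=w_3-\varepsilon\mu^+\nabla\varphi(x+w_3)&&\text{(gradient move)},\\
w_5&=w_4-q_m-\varepsilon v'+e_3&&\text{(add $-q_m-\varepsilon v'$)}.
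\end{aligned}$$

Finally we scale by $-1/\varepsilon$.

We have $\|e_i\|\le\varepsilon^2$ whenever the corresponding input has norm at most $4$. Also $\|\nabla\varphi(x+\cdot)\|\le6$ on the ball of radius $4$. Taking the lines in order, we obtain

$$\|w_i-q_m\|\le4\varepsilon+2\varepsilon^2+6\varepsilon|\mu_m|\le18A\varepsilon\le\eta\qquad(1\le i\le4).$$

All three inputs therefore have norm at most $4$, and (ii) follows by induction. The output is

$$-\frac{w_5}{\varepsilon}=w+v'+\mu^+\nabla\varphi(x+w_3)-\mu^-\nabla\varphi(x+w_1)+\frac{e_1-e_2-e_3}{\varepsilon}.$$

Its distance from $w+v'+\mu_mg_m$ is at most $36A^2\varepsilon+3\varepsilon\le\eta$, which proves (i).

The step sizes $\varepsilon\mu^\pm$ belong to $[0,1]$. The scaling factors depend only on $(m,A,\eta)$. The number of gradient moves is $3(3^{m-1}-1)+2=3^m-1$. ∎

We can now reproduce a proximal step at a cost logarithmic in its size. We use the center of gravity method [11, 12]. The center itself may be inaccessible, so we evaluate the gradient near its projection onto the span of the stored gradients. This yields either a new direction or an almost central cut.

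**Proposition 2.2.** *Let $L=1$, $\operatorname{dist}(x,S)\le2$ and $\Lambda=2^s$, where $s\ge1$ is an integer. Starting at $x$, a rule for (IG) reaches a point $x^+$ with*

$$\|x^+-\operatorname{prox}_{\Lambda\varphi}(x)\|\le1/\Lambda$$

*in $9ns3^n$ pairs of steps. The coefficients $\theta_k$ depend only on $(n,s)$, and $\lambda_k\in[0,1]$. The intermediate even iterates equal $x$, and the odd iterates are within distance $3$ of $x$.*

**Proof.** Let $p$ minimize $\psi(v)=\Lambda\varphi(x+v)+\frac12\|v\|^2$, so that $x+p=\operatorname{prox}_{\Lambda\varphi}(x)$. Comparison with the point of $S$ nearest to $x$ gives

$$\|p\|\le2,\qquad\varphi(x+p)-\min\varphi\le2/\Lambda. \tag{3}$$

Moreover,

$$\tfrac12\|v-p\|^2\le\psi(v)-\psi(p)\le\Lambda\|v-p\|^2. \tag{4}$$

Set

$$\tau=\frac1{48\Lambda^3},\qquad A=(5/\tau)^n,\qquad\eta=\frac{\tau}{4nA}.$$

A *pass* consists of scaling the register by $0$, running the pattern for $(n,A,\eta)$, and making one more gradient move with $b=0$. It takes $3^n$ double steps. If its output is $v$, it reveals $\varphi(x+v)$ and $\nabla\varphi(x+v)$. A family of length $m<n$ is padded with $q_j=0$ and $\mu_j=0$ for $j>m$.

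The rule maintains three objects:

- a convex body $K$, initially $K_0=\overline B(0,2)$;
- the coefficients of an admissible family $q_1,\dots,q_m$, initially empty, with $\|q_j\|\le2+\tau/4$;
- observed gradients $\hat g_1,\dots,\hat g_m$ satisfying

$$\|\hat g_j\|\le5,\qquad\|\hat g_j-g_j\|\le\eta,\qquad\operatorname{dist}\big(\hat g_j,\operatorname{span}\{\hat g_i:i<j\}\big)>\tau.$$

In particular $m\le n$.

Let $V$ be the span of the $\hat g_j$, and let $c$ be the center of gravity of $K$. Write the orthogonal projection of $c$ onto $V$ as $P_Vc=\sum_j\mu_j\hat g_j$. The $\hat g_j$ span a parallelepiped of volume at least $\tau^m$. Cramer's rule thus gives $|\mu_j|\le2\cdot5^{m-1}\tau^{-m}\le A$.

Run a pass with these coefficients, and put $q=\sum_j\mu_jg_j$. The output $v$ satisfies

$$\|q-P_Vc\|\le\tau/4,\qquad\|v-q\|\le\eta\le\tau/4.$$

By Proposition 2.1(ii), all iterates of the pass are within distance $3$ of $x$. Let $g=\nabla\varphi(x+v)$, so that $\|g\|\le5$. There are two cases.

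*Case 1: $\operatorname{dist}(g,V)>\tau$.* Append $q_{m+1}=q$, recorded through its coefficients $\mu$, and $\hat g_{m+1}=g$. The stated conditions are preserved. This case occurs at most $n$ times.

*Case 2: $\operatorname{dist}(g,V)\le\tau$.* The vector $\xi=\nabla\psi(v)=\Lambda g+v$ satisfies $\operatorname{dist}(\xi,V)\le2\Lambda\tau$ and $\|\xi\|\le8\Lambda$. Hence

$$|\langle\xi,c-v\rangle|\le|\langle\xi,c-P_Vc\rangle|+|\langle\xi,P_Vc-v\rangle|\le12\Lambda\tau=\frac1{4\Lambda^2}.$$

Replace $K$ by $\{v'\in K:\langle\xi,v'-c\rangle\le0\}$. By convexity, every discarded point $v'$ satisfies

$$\psi(v)\le\psi(v')+\frac1{4\Lambda^2}. \tag{5}$$

Make $9ns-1$ passes, and let $\bar v$ be an output with the smallest value of $\psi$. If $\xi=0$ has occurred, then $\bar v=p$. Otherwise at least $9ns-1-n\ge7ns$ central cuts have been made.

Put $\sigma=\Lambda^{-3/2}/8$. Since $(1-1/e)^{7s}<2^{-9s/2}\le\sigma$, Lemma 5.1 gives $\operatorname{vol}K<\sigma^n\operatorname{vol}K_0$. Some point $v'$ of $(1-\sigma)p+\sigma K_0\subset K_0$ has therefore been discarded. As $\|v'-p\|\le4\sigma$, inequalities (4) and (5) give

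$$\tfrac12\|\bar v-p\|^2\le16\Lambda\sigma^2+\frac1{4\Lambda^2}=\frac1{2\Lambda^2}.$$

To finish, repeat the pass that produced $\bar v$, with the same step sizes. In its last step use $\theta=0$ in place of $\theta=-1$. The algorithm then ends at $x^+=x+\bar v$. ∎

**Theorem 2.3 (Linear convergence).** *For each $n$ there are a real sequence $(\theta_k)$, depending only on $n$, and a rule choosing $\lambda_k\in[0,1/L]$ with knowledge of $L$ and $R$, such that the following holds. For every $\varphi$ and $u_0$ satisfying (H), and every $k\ge0$,*

$$\|u_k-u_0\|\le6R,\qquad\varphi(u_{2k})-\min\varphi\le4LR^2\,2^{-k/(36n3^n)}.$$

**Proof.** Put $x_0=u_0$ and $\Lambda_i=2^{2^i}$. In phase $i\ge0$, apply Proposition 2.2 at $x_i$ with $s=2^i$, and call the result $x_{i+1}$.

The proximal map is nonexpansive and fixes $S$. Hence

$$\|x_{i+1}-z\|\le\|x_i-z\|+1/\Lambda_i\qquad(z\in S). \tag{6}$$

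Choose $z\in S$ with $\|u_0-z\|\le1$. Since $\sum_i1/\Lambda_i<1$, we have $\|x_i-z\|\le2$ for every $i$. Thus the proposition applies in every phase, and $\|u_k-u_0\|\le6$.

By (3), the gradient at the exact proximal point has norm at most $2/\Lambda_i$. The Lipschitz continuity of the gradient then gives

$$\varphi(x_{i+1})-\min\varphi\le\frac2{\Lambda_i}+\frac2{\Lambda_i^2}+\frac1{2\Lambda_i^2}\le\frac4{\Lambda_i}.$$

Consequently $\varphi(x_i)-\min\varphi\le4\cdot2^{-2^{i-1}}$. This also holds for $i=0$, where the gap is at most $1/2$.

We have $u_{2k}=x_i$ whenever $9n3^n(2^i-1)\le k<9n3^n(2^{i+1}-1)$. For these indices, $2^{i-1}>k/(36n3^n)$, and the estimate follows. ∎

**Corollary 2.4 (Bounded coefficients).** *Under (H), there are a sequence with $|\theta_k|\le2$, depending only on $n$, and a rule with $\lambda_k\in[0,1/L]$, such that $\|u_k-u_0\|\le6R$ and*

$$\varphi(u_{2k})-\min\varphi\le4LR^2e^{-c_n\sqrt k},$$

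*where $c_n>0$ depends only on $n$.*

**Proof.** In Proposition 2.2, both $\ln A$ and $\ln(1/\eta)$ are $O_n(s)$. Each of the $n$ levels of the recursion replaces $\eta$ by $\eta^2/(40A^2)^2$. The factor $a$ of every double step therefore satisfies $|a|\le2^{O_n(s)}$.

If $|a|>2$, split it into $O_n(s)$ factors of modulus in $(1,2]$, using extra double steps with $b=0$. The norm of the register increases through these scalings, so it remains at most $3$. Phase $i$ now has length $O_n(4^i)$, and the preceding proof applies. ∎

**Remark 1.** The exponent in Theorem 2.3 must depend on $n$, because of the lower bound of order $1/k^2$ in high dimension [5]. We do not know whether the factor $3^n$ can be replaced by a polynomial.

## 3. Convergence of the iterates

**Theorem 3.1.** *In Theorem 2.3 and Corollary 2.4, the sequence $(u_{2k})$ converges to a point of $S$.*

**Proof.** This is the usual argument for inexact proximal iterations [17]. By (6), $\|x_i-z\|$ has a limit for every $z\in S$. The bounded sequence $(x_i)$ has a cluster point, which belongs to $S$ because the values tend to the minimum. Taking this point as $z$ shows that the limit of the distances is zero. ∎

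We now allow both coefficients to depend on the problem, and consider Polyak's recurrence [18]:

$$u_{k+1}=u_k+\theta_k(u_k-u_{k-1})-\lambda_k\nabla\varphi(u_k),\qquad u_{-1}=u_0. \tag{HB}$$

The next proof is of Borsuk–Ulam type. It uses the standard cohomology of iterated projective line bundles, known as real Bott towers.

**Theorem 3.2 (Termination in $n$ steps).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $S\ne\emptyset$. For every $u_0$ there are $N\le n$, real numbers $\theta_k$ and positive numbers $\lambda_k$ such that (HB) gives $u_N\in S$.*

*Given $z\in S$, they can be chosen so that $\|u_k-z\|$ decreases strictly up to time $N$. If $\varphi$ is strictly convex, they can instead be chosen so that every step is an exact line search for $\varphi$.*

**Proof.** Assume that $u_0\notin S$. Put $h=\frac12\|\cdot-z\|^2$ for the first choice and $h=\varphi$ for the second. In both cases $h$ is strictly convex and $C^1$, has bounded sublevel sets, and satisfies

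$$\langle\nabla h(x),\nabla\varphi(x)\rangle>0\qquad(x\notin S). \tag{7}$$

For an affine line $D$, let $\pi(D)$ be the minimizer of $h$ on $D$. By uniqueness and boundedness of the sublevel sets, $\pi$ is continuous.

If $x=\pi(D)\notin S$, then $\nabla h(x)$ is orthogonal to $D$. By (7), $\nabla\varphi(x)$ is not parallel to $D$. A *successor* of $D$ is then any line through $x$ in the plane $D+\mathbb R\nabla\varphi(x)$.

Let $D_0=u_0+\mathbb R\nabla\varphi(u_0)$. Denote by $M_j$ the space of chains $(D_0,\dots,D_j)$ in which each line is a successor of the preceding one. We claim that $\pi(D_j)\in S$ for some chain with $j\le n-1$.

Suppose not. Let $\mathcal L_j$ be the line bundle over $M_j$ whose fiber is the direction of $D_j$. For $j\le n-1$, the vector $\nabla\varphi(\pi(D_j))$ depends continuously on the chain and never lies in that fiber. Therefore

$$M_{j+1}\cong\mathbb P(\mathcal L_j\oplus\mathbb R),$$

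with tautological bundle $\mathcal L_{j+1}$. In particular $M_0,\dots,M_n$ are compact topological manifolds.

Let $\omega_j\in H^1(M_j;\mathbb Z/2)$ be the first Stiefel–Whitney class of $\mathcal L_j$. Lemma 5.2 gives $\omega_{j+1}^2=\omega_j\omega_{j+1}$, and hence

$$\omega_{j+1}^{\,j+1}=\omega_j^{\,j}\,\omega_{j+1}.$$

By the same lemma, the right side is nonzero whenever $\omega_j^{\,j}\ne0$. Since $M_0$ is a point and $\omega_0^0=1$, induction gives $\omega_n^n\ne0$.

On the other hand, the direction of $D_n$ defines a map $M_n\to\mathbb{RP}^{n-1}$, and $\mathcal L_n$ is the pullback of the tautological bundle. As $H^n(\mathbb{RP}^{n-1};\mathbb Z/2)=0$, we have $\omega_n^n=0$. This contradiction proves the claim.

Take a shortest chain with $\pi(D_j)\in S$. Its consecutive lines are distinct, since a repetition could be deleted. Put $N=j+1$ and $u_{k+1}=\pi(D_k)$.

For $k\ge1$, the line $D_k$ passes through $u_k$ and has a direction $\nabla\varphi(u_k)+d$, with $d$ parallel to $D_{k-1}$. For $k=0$ the same holds with $d=0$. We have $\langle\nabla h(u_k),d\rangle=0$, so (7) shows that $u_k$ does not minimize $h$ on $D_k$. Thus $h(u_{k+1})<h(u_k)$.

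In particular, $u_k-u_{k-1}$ spans the direction of $D_{k-1}$ for $k\ge1$. Hence (HB) holds for some real $\theta_k,\lambda_k$. Finally,

$$-\lambda_k\langle\nabla h(u_k),\nabla\varphi(u_k)\rangle=\langle\nabla h(u_k),u_{k+1}-u_k\rangle<0,$$

so $\lambda_k>0$. ∎

**Remark 2.** The bound $n$ is optimal. Let $\varphi(u)=\frac12\langle Qu,u\rangle$, where $Q$ has $n$ distinct positive eigenvalues and $u_0$ has a nonzero component along each eigenvector. Then $u_k=p_k(Q)u_0$, with $\deg p_k\le k$ and $p_k(0)=1$. Termination requires $p_k$ to have $n$ roots.

**Remark 3.** Negative momentum is needed for this bound. In polar coordinates, let $\varphi=r^2(1+\varepsilon f(\vartheta))$, where $f$ is smooth and $2\pi$-periodic, with $f'>0$ on $[-\pi,0]$. For small $\varepsilon>0$, this function is strongly convex and is minimized at $0$.

We have $\det(u,\nabla\varphi(u))>0$ for every nonzero $u$ in the closed lower half-plane. If $u_0=(1,0)$ and $\lambda_0>0$, then $u_1$ lies in the open lower half-plane. For $\theta_1\ge0$ and $\lambda_1>0$,

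$$\det(u_1,u_2)=-\theta_1\lambda_0\det(u_0,\nabla\varphi(u_0))-\lambda_1\det(u_1,\nabla\varphi(u_1))<0.$$

Thus $u_2\ne0$.

## 4. Discretization of the system with constant friction

### 4.1 Variable time steps

On a grid with steps $h_k>0$, an explicit discretization of (1), started at rest, is

$$\begin{aligned}
y_k&=u_k+h_k(1-\alpha h_k)v_k,\\
v_{k+1}&=(1-\alpha h_k)v_k-h_k\beta_k\nabla\varphi(y_k),\\
u_{k+1}&=u_k+h_kv_{k+1}.
\end{aligned} \tag{8}$$

With $h_{-1}=1$, this is (IG) with $\theta_k=h_k(1-\alpha h_k)/h_{k-1}$ and $\lambda_k=h_k^2\beta_k$.

**Corollary 4.1.** *Let $\alpha>0$. There are a grid depending only on $(n,\alpha)$ and a rule for $\beta_k\ge0$ such that, under (H), the iterates of (8) are bounded and*

$$\min_{j\le8k}\varphi(u_j)-\min\varphi\le4LR^2\,2^{-k/(36n3^n)}.$$

**Proof.** Three steps with $\lambda=0$ and coefficients $-1,-2,-\frac12$ return to the current point and reverse the last displacement. Each step of Theorem 2.3 with $\theta_k>0$ can thus be replaced by four steps with negative coefficients. The additional iterates are bounded.

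The function $h\mapsto h(1-\alpha h)$ maps $[1/\alpha,\infty)$ onto $(-\infty,0]$. Every nonpositive sequence $(\theta_k)$ therefore comes from a grid. ∎

This grid is coarse, and we do not claim that the iterates approximate a trajectory of (1).

### 4.2 Constant time steps

The explicit counterpart of (2) has $\theta_k=1/(1+\alpha)$. Scheme (8) on a uniform grid with $\alpha h<1$ also has a constant coefficient in $(0,1)$. In this case a uniform linear guarantee with bounded iterates is impossible.

The proof uses a resisting oracle [13]. The function has a narrow ravine, as in the examples discussed in [9].

**Theorem 4.2.** *Fix $\theta\in(0,1)$, and let $N$ be sufficiently large, depending on $\theta$. Consider (IG) in $\mathbb R^2$, with $\theta_k\equiv\theta$, $u_0=0$, and any deterministic rule for $\lambda_k\in\mathbb R$. The rule may depend on $N$.*

*There is a $C^\infty$ convex function $\varphi$, with a $2$-Lipschitz gradient and a minimizer in the unit ball, for which either $\max_{k\le N}\|u_k\|>N$, or*

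$$\min_{k\le N}\varphi(u_k)-\min\varphi\ge N^{-200N^{2/3}}.$$

**Proof.** Constants in $O(\cdot)$ may depend on $\theta$. Set

$$m=\lceil N^{1/3}\rceil,\qquad\ell_*=N^{-30m^2},\qquad W=\ell_*N^{-4},$$

$$r_j=WN^{-3j},\qquad\gamma=r_{m^2+1},\qquad a=\frac{\gamma W}{16N^2}.$$

We take $\varphi(X,y)=a^2F(X,y/a)$. Write $y_k=(X_k,aY_k)$ and $P_k=(X_k,Y_k)$, and let $t_k$ be the first coordinate of $u_k$.

*Step 1. The perturbations.* Start with $F=\frac12(X^2+Y^2)$. Fix an even $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. We shall add at most $3N+1$ terms of the forms

$$\delta\ell(X-c)\chi\Big(\frac{X-c}{\ell}\Big),\qquad\pm N^{-2}r(Y-Y_k)\chi\Big(\frac{\|P-P_k\|}{r}\Big), \tag{9}$$

where $P=(X,Y)$, $|\delta|\le N^{-2}$, $\ell\le\frac12$ and $r\le W$. Each term has gradient and Hessian $O(N^{-2})$. At every stage, therefore,

$$\tfrac12I\preceq\nabla^2F\preceq2I,\qquad|F_X-X|\le1.$$

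In particular $\varphi$ is convex and its gradient is $2$-Lipschitz.

Each new term will vanish near all previously answered queries, so earlier answers remain valid. If an iterate has norm greater than $N$, we stop the construction.

Let $\Psi(X)$ be $\frac12X^2$ plus the terms of the first form, so that $\frac12\le\Psi''\le2$. We maintain an interval $J=[c-\ell,c+\ell]$, centered at the minimizer of $\Psi$, which contains no abscissa of an answered query. Initially $J=[-\frac12,\frac12]$.

Given a finite set $Z\subset\mathbb R$, we *shift away from $Z$* as follows. Put

$$\ell'=\frac{\ell}{2N^3(|Z|+1)}.$$

By comparing lengths, choose $c'$ with $|c'-c|\le\ell/(2N^2)$ and $\operatorname{dist}(c',Z)\ge N\ell'$. Add the first term in (9) with $\delta=-\Psi'(c')/\ell$. The new minimizer of $\Psi$ is $c'$. Replace $J$ by $[c'-\ell',c'+\ell']\subset J$.

From then on, the current interval and its radius satisfy

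$$\operatorname{dist}(J,Z)\ge(N-1)\ell. \tag{10}$$

The terms of the second form have total gradient at most $W$. The minimizer of $F$ is thus always within $2W$ of $(c,0)$. In particular the minimizer of $\varphi$ lies in the unit ball.

*Step 2. The oracle.* We maintain a finite set of abscissas, called *sites*, initially empty. For a site $\zeta$ and $1\le i\le N$, put

$$\sigma_i=\theta+\dots+\theta^i,\qquad f_{\zeta,i}(t)=\frac{\zeta+\sigma_it}{1+\sigma_i}.$$

These affine maps have slopes in $(0,\theta)$. Let $E$ be the set of fixed points of their compositions of length between $1$ and $m$. It contains the sites.

Before answering query $k\in\{0,\dots,N-1\}$, perform three operations.

(a) Suppose that $X_k$ is farther than $2W$ from every site, and that at least $m^2$ earlier queries have abscissas within $W$ of $X_k$. Then make $X_k$ a site and shift away from the updated $E$.

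(b) If $X_k\in J$, call $k$ a *hit*. Shift away from the $N+1$ points $t_k+\sigma_i(t_k-t_{k-1})$, $1\le i\le N+1$. These are the present and subsequent query abscissas when no further gradient step is taken.

(c) Call $k$ *marked* if $X_k$ is within $(k+2)W$ of a site. If $k$ is unmarked, arrange that $|F_Y(P_k)|\ge\gamma$, as described next.

The *depth* of $k$ is the largest $j$ for which there are indices $k_0<\dots<k_j=k$ with $\|P_{k_i}-P_{k_{i-1}}\|\le r_i$ for $1\le i\le j$. Since $\sum_{i\ge1}r_i\le W$, operation (a) implies that an unmarked index has depth less than $m^2$.

We ensure inductively that every unmarked $k$ of depth $j$ satisfies

$$|F_Y(P_k)|\ge4r_{j+2}\ge\gamma.$$

Suppose first that an earlier $P_i$ is within $r_{j+1}$ of $P_k$. Then $i$ is unmarked, since otherwise $k$ would be marked. Its depth is at most $j-1$: otherwise the last $j$ links of its chain, followed by $k$, would give $k$ depth at least $j+1$. Consequently

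$$|F_Y(P_k)|\ge4r_{j+1}-2r_{j+1}\ge4r_{j+2}.$$

If there is no such $P_i$, add the second term in (9) with $r=r_{j+1}$ and with the sign of $F_Y(P_k)$, taking either sign if this number is zero. This gives $|F_Y(P_k)|\ge N^{-2}r_{j+1}\ge4r_{j+2}$.

Distinct sites account for disjoint groups of at least $m^2$ queries. There are therefore at most $m$ sites, and $|E|\le N^{2m+1}$.

*Step 3. Motion at unmarked indices.* Until the construction stops, we have $\|u_{j+1}-y_j\|\le4N$ and $|F_X(P_j)|\le4N$. Since $\nabla\varphi=(a^2F_X,aF_Y)$, an unmarked $j$ satisfies

$$|t_{j+1}-X_j|\le16N^2a/\gamma=W.$$

If $j\le j'$ and the indices $j,\dots,j'-1$ are unmarked, the recurrence then gives

$$X_{j'}=t_j+\sigma_{j'-j+1}(t_j-t_{j-1})+O(NW). \tag{11}$$

*Step 4. Hits are rare.* Divide the query indices into blocks. Start a new block at each multiple of $m$ and whenever a site is created. There are at most $2m^2$ blocks. We show that a block contains at most two hits, as long as $\ell\ge\ell_*$.

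Suppose that $k_1<k_2<k_3$ are hits in one block. They are unmarked, by (10) and the fact that $E$ contains the sites. There must be a marked index between $k_2$ and $k_3$. Otherwise (11) would place $X_{k_3}$ within $O(NW)$ of a point avoided in operation (b) at time $k_2$, contradicting (10).

For $k_1+2\le j\le k_2+1$, let $j'\ge j$ be the first marked index. Then $j'<k_3$, and $X_{j'}=\zeta+O(NW)$ for a site $\zeta$ already present at time $k_1$. Equation (11) gives

$$t_j=f_{\zeta,j'-j+1}(t_{j-1})+O(NW).$$

Compose these relations and use $t_{k_i+1}=X_{k_i}+O(W)$ for $i=1,2$. We obtain

$$X_{k_2}=f(X_{k_1})+O(N^2W),$$

where $f$ has slope less than $\theta$ and has its fixed point in $E$.

Let $\ell$ be the radius of the interval hit at time $k_1$. Both $X_{k_1}$ and $X_{k_2}$ lie in that interval. Hence $|f(X_{k_1})-X_{k_1}|\le3\ell$, and

$$\operatorname{dist}(X_{k_1},E)\le\frac{3\ell}{1-\theta}.$$

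This contradicts (10) for large $N$.

*Step 5. Conclusion.* If the construction has not stopped, make a last shift away from $\{t_0,\dots,t_N\}$.

A shift in (a) divides $\ell$ by at most $N^{2m+5}$. Every other shift divides it by at most $N^5$. Up to and including a first shift that would make $\ell<\ell_*$, there are at most $m$ shifts of the first kind and $4m^2+1$ others. But

$$\tfrac12N^{-m(2m+5)-5(4m^2+1)}\ge\ell_*.$$

No such shift can therefore occur.

After the last shift, every $t_k$ is at distance at least $N\ell_*-2W\ge\ell_*$ from the abscissa of the minimizer. Strong convexity of $F$ gives, for all $k\le N$,

$$\varphi(u_k)-\min\varphi\ge\tfrac14a^2\ell_*^2=\frac{N^{-186m^2-26}}{1024}\ge N^{-200N^{2/3}}$$

when $N$ is large. ∎

**Remark 4.** The function in Theorem 4.2 depends on $N$. The theorem excludes a uniform estimate like that of Theorem 2.3. It does not address randomized rules, arbitrarily large excursions, or linear rates whose constants depend on $\varphi$ beyond $L$ and $R$.

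## 5. Auxiliary results

**Lemma 5.1** (Grünbaum [19]). *Let $K\subset\mathbb R^n$ be a convex body. A closed half-space whose boundary passes through the center of gravity of $K$ contains at most the fraction $1-1/e$ of its volume.*

**Lemma 5.2** (Projective bundle theorem [20]). *Let $\mathcal E$ be a real vector bundle of rank two over a compact topological manifold $M$. Let $\omega$ be the first Stiefel–Whitney class of the tautological line bundle over $\mathbb P(\mathcal E)$. Then $H^*(\mathbb P(\mathcal E);\mathbb Z/2)$ is a free $H^*(M;\mathbb Z/2)$-module with basis $1,\omega$, and*

$$\omega^2+w_1(\mathcal E)\,\omega+w_2(\mathcal E)=0.$$
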